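\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\KK{\mathbb{K}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{A simple analysis of the deg-det algorithm for weighted linear matroid intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furue and Hirai specialized a generic algorithm for the degree of a determinant to
weighted matroid intersection on two $n \times m$ matrices, and proved that it runs in
$O(mn^3 \log n)$ time. We give a short, self-contained proof of their theorem.
The algorithm assigns a potential to every row. Between two augmentations, it performs a row operation
only when the potential of one row catches up with that of another, and this happens
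at most once for each pair of rows. It therefore suffices to keep the rows sorted
and to remember the first nonzero entry of each column.
This replaces both the case analysis and the heap construction of the original proof.
It also improves the bound to $O(mn^3)$, for the same algorithm with the same eliminations.
\end{abstract}

\section{Introduction}
Since the work of Edmonds~\cite{Edmonds67}, symbolic matrices have served as a language for
matching and matroid problems; see \cite{Lovasz89}.
For example, let $A = (a_1\ \cdots\ a_m)$ and $B = (b_1\ \cdots\ b_m)$ be $n \times m$ matrices.
The largest size of a set of columns that is independent in both is the rank of
$\sum_i a_i b_i^{\top} x_i$, where the $x_i$ are variables.
Integer weights $c_i$ can be recorded as exponents of one more variable $t$.
The largest weight of a common independent set of size $n$ is then the degree in $t$ of
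the determinant of $\sum_i a_i b_i^{\top} x_i t^{c_i}$.

Hirai~\cite{Hirai19} gave a generic algorithm, {\bf Deg-Det}, which computes this degree in
pseudo-polynomial time. Furue and Hirai~\cite{FH} combined it with augmenting paths,
and their main theorem says that the resulting algorithm, {\bf Deg-Det-WMI}, runs in $O(mn^3 \log n)$ time.
Their proof first examines four ways in which a new nonzero entry can affect the residual graph,
which gives $O(mn^4)$. It then speeds up the computation of step lengths by
scheduling $O(mn^2)$ index triples per augmentation, using sorted arrays and a heap whose nodes are merged on ties.
The optimality of the intermediate solutions is derived separately, from a weight splitting and matroid exchanges.

We prove the theorem by following pairs of rows instead of triples.
\begin{itemize}
\item A row operation following a dual update always adds a row whose potential was higher
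to one whose potential was lower. Such an operation cannot alter an entry that was leading in its column.
This one observation takes the place of the four cases (Lemma~\ref{lem:move}).
\item Between two augmentations, the potentials of two rows collide at most once (Lemma~\ref{lem:count}).
Insertion sort then does the work of the heap, and the running time becomes $O(mn^3)$ (Theorem~\ref{thm:main}).
\end{itemize}
We also prove correctness, including optimality for every cardinality, which takes one chain of inequalities.
The only outside facts used are from elementary linear algebra.

\paragraph{Related work.}
{\bf Deg-Det} descends from Murota's combinatorial relaxation~\cite{Murota95}.
The algorithm studied here and its description by row potentials are due to Furue and Hirai~\cite{FH}.
They also showed that between two augmentations the reachable set grows and only $O(n^2)$ row operations occur.
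Our contribution is a shorter route to these facts and a simpler and faster computation of the step lengths.
We do not revisit their comparison with Frank's algorithm~\cite{Frank81}, except to note that
the new bound equals that of its standard implementation for linear matroids.
Better bounds for the problem are known through scaling and fast matrix multiplication;
see Gabow and Xu~\cite{GX96} and Hamada~\cite{Hamada26}.

For coefficient matrices of arbitrary rank, strongly polynomial versions of {\bf Deg-Det} were given by
Hirai and Ikeda~\cite{HI22} and by Hirai, Iwamasa, Oki, and Soma~\cite{HIOS}.
Both call a subroutine for noncommutative rank in each iteration.
The second is the closest to our argument: it already keeps the potentials sorted and cuts a step short when two of them meet,
and inequality (\ref{eqn:weak}) below is the easy half of its duality for minors of a given size.
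The additional point here is that, in rank one, each such meeting costs only $O(m+n)$ time.
Keeping moving numbers sorted by adjacent exchanges is a basic kinetic data structure~\cite{BGH99}.
Tracking the extreme nonzero entry of each column through such exchanges is familiar from
the vineyard algorithm for persistent homology~\cite{CEM06}.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls {\bf Deg-Det} and the augmenting path lemma.
Section~\ref{sec:alg} describes the weighted algorithm, proves it correct, and bounds its running time.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $[n] = \{1,\ldots,n\}$, ${\bf 1}_I$ for the characteristic vector of $I \subseteq [n]$,
and $e_k$ for the $k$-th unit vector. The minimum of the empty set is $\infty$.
Throughout, $A = (a_{ki})$ and $B = (b_{\ell i})$ are $n \times m$ matrices over a field $\KK$, with columns $a_i$ and $b_i$.
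For $X \subseteq [m]$, the submatrix of $A$ with columns $X$ is $A[X]$.
We call $X$ a {\em common independent set} if $A[X]$ and $B[X]$ both have rank $|X|$.
As in \cite{FH}, time is measured in arithmetic operations and comparisons.

For $\alpha \in \ZZ^n$, put $(t^{\alpha}) := {\rm diag}(t^{\alpha_1},\ldots,t^{\alpha_n})$.
A matrix $N$ of rational functions is {\em proper} if its entries have degree at most $0$ in $t$.
In that case $N^0$ denotes its value at $t = \infty$.

\subsection{Algorithm {\bf Deg-Det}}
Let $M = \sum_i M_i x_i$ with $M_i \in \KK(t)^{n \times n}$.
{\bf Deg-Det} maintains nonsingular $P,Q \in \KK(t)^{n \times n}$ with $PMQ$ proper, so that
\begin{equation}\label{eqn:upper}
\deg_t \det M \leq - \deg_t \det P - \deg_t \det Q.
\end{equation}
An iteration first multiplies $P$ on the left and $Q$ on the right by nonsingular matrices over $\KK$,
so as to give $(PMQ)^0$ a zero block $I \times J$ with $|I|+|J|$ as large as possible.
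If $|I|+|J| \leq n$, it returns the bound (\ref{eqn:upper}). Otherwise it replaces $P,Q$ by
$(t^{\kappa {\bf 1}_I})P$ and $Q(t^{-\kappa {\bf 1}_{[n] \setminus J}})$,
with the largest $\kappa$ that keeps $PMQ$ proper, and it returns $-\infty$ if $\kappa$ is unbounded.
We will not need any theorem about this general scheme.

\subsection{Algebraic formulation for linear matroid intersection}
The pair $A,B$ is {\em $X$-diagonal} if $a_i = b_i = e_{\sigma(i)}$ for all $i \in X$,
where $\sigma: X \to [n]$ is an injection.
For a common independent set $X$, this form is reached in $O(mn^2)$ time by Gauss--Jordan elimination
on the columns in $X$ and a permutation of the rows of $B$.
We call $\sigma(i)$ the {\em pivot row} of $i$, and the rows in $F := [n] \setminus \sigma(X)$ {\em free}.

For an $X$-diagonal pair, let $G(A,B)$ be the digraph on $[n]$ that has an arc $k \to \ell$ with {\em label} $i$
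whenever $a_{ki} b_{\ell i} \neq 0$.
An {\em augmenting path} is a walk with at least one arc that starts and ends in $F$; its ends may coincide. Put
\begin{equation}\label{eqn:IJ}
I := \{ k \in [n] \mid k \mbox{ is reachable from } F \}, \qquad J := F \cup ([n] \setminus I).
\end{equation}
Thus $I \cup J = [n]$, $I \cap J = F$, and $|I| + |J| = 2n - |X|$.
This digraph is Edmonds' auxiliary graph~\cite{Edmonds79}, redrawn so that an element $i \in X$ is the node $\sigma(i)$
and an element $i \notin X$ is the set of arcs labeled $i$.
Its shortest augmenting paths, and the sets $I,J$ when there is no such path, are those used in \cite{FH}.
The next lemma and its proof are classical.

\begin{Lem}\label{lem:augment}
Let $A,B$ be $X$-diagonal.
\begin{itemize}
\item[{\rm (1)}] If $k_0 \to k_1 \to \cdots \to k_p$ is a shortest augmenting path, with labels $i_1,\ldots,i_p$, then
\[
X' := (X \setminus \sigma^{-1}(\{k_1,\ldots,k_{p-1}\})) \cup \{i_1,\ldots,i_p\}
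\]
is a common independent set of size $|X|+1$.
\item[{\rm (2)}] If there is no augmenting path, then no arc goes from $I$ to $J$.
Hence $I \times J$ is a zero block of $\sum_i a_i b_i^{\top} x_i$,
and no invertible row and column operations give one with larger $|I|+|J|$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). By minimality, $k_1,\ldots,k_{p-1}$ are distinct and not free.
An element $i \in X$ labels only the loop at $\sigma(i)$, so no $i_s$ is in $X$.
For $r < s$ we have $a_{k_{r-1} i_s} = b_{k_s i_r} = 0$, since otherwise $k_{r-1} \to k_s$ would be a shortcut.
Hence the $p \times p$ matrices $(a_{k_{r-1} i_s})_{r,s}$ and $(b_{k_r i_s})_{r,s}$ are triangular with nonzero diagonal.
In particular the labels are distinct.
The other columns in $X'$ are distinct unit vectors that vanish in rows $k_0,\ldots,k_p$, and the claim follows.

(2). An arc from $I$ can neither leave $I$ nor enter $F$.
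Substituting $x = {\bf 1}_X$ shows that the matrix has rank at least $|X|$,
whereas an $r \times s$ zero block forces rank at most $2n-r-s$.
\end{proof}

By a {\em search} we mean a breadth-first search from $F$ that returns a shortest augmenting path or, failing that, $I$ and $J$.
It takes $O(mn)$ time: scan row $k$ of $A$ when node $k$ is processed, and scan $b_i$ the first time that the label $i$ is met.

\section{Algorithm}\label{sec:alg}

\subsection{Algebraic formulation of weighted linear matroid intersection}
Let $c \in \ZZ^m$ and $c(X) := \sum_{i \in X} c_i$. We assume that $A$ and $B$ have no zero column, and put
$M := \sum_{i} a_i b_i^{\top} x_i t^{c_i}$.

\begin{Lem}\label{lem:degree}
$\deg_t \det M$ is the maximum weight of a common independent set of size $n$, and is $-\infty$ if there is no such set.
\end{Lem}
\begin{proof}
The Cauchy--Binet formula gives $\det M = \sum_{|X| = n} \det A[X] \det B[X]\, t^{c(X)} \prod_{i \in X} x_i$.
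Different sets $X$ contribute different monomials.
\end{proof}

Give row $k$ of $A$ a {\em potential} $\alpha_k \in \ZZ$, and row $\ell$ of $B$ a potential $\beta_\ell \in \ZZ$.
The matrix $(t^{\alpha}) M (t^{\beta})$ is proper exactly when
\begin{equation}\label{eqn:feasible}
s_i(k,\ell) := -(c_i + \alpha_k + \beta_\ell) \geq 0 \quad \mbox{whenever } a_{ki} b_{\ell i} \neq 0.
\end{equation}
We then say that the potentials are {\em feasible}.
A nonzero entry of $A$ or $B$ is {\em leading} if its column vanishes in all rows of higher potential.
For fixed $i$, the slack in (\ref{eqn:feasible}) is smallest exactly when $a_{ki}$ and $b_{\ell i}$ are both leading.
Call $i$ {\em tight} if this smallest slack is zero.
Let $A^0$ and $B^0$ consist of the leading entries of the tight columns, with zeros elsewhere.
For feasible potentials we have
\[
((t^{\alpha}) M (t^{\beta}))^0 = \sum_i a_i^0 {b_i^0}^{\top} x_i ,
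\]
and the arcs of $G := G(A^0,B^0)$ are the cases of equality in (\ref{eqn:feasible}).

Consider a row operation that involves only rows of one potential.
It acts invertibly on the part of each column in those rows, so it does not change the potential of the leading entries of any column.
It therefore preserves feasibility and tightness, and acts on $A^0$ (or $B^0$) just as it does on $A$ (or $B$).
All operations in a Gauss--Jordan elimination of $A^0$ or $B^0$ are of this kind,
since the nonzero entries of each of their columns lie in rows of one potential.
When rows are permuted, they take their potentials with them.
None of these operations changes $\deg_t \det M$ or the common independent sets.

\subsection{Algorithm description}
In this notation, the algorithm of Furue and Hirai reads as follows; see Remark~\ref{rem:test} for an optional stopping test.
\begin{description}
\item[Algorithm: Deg-Det-WMI]
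\item[0:] Set $X := \emptyset$, and set $\alpha_k := -\max_i c_i$ and $\beta_k := 0$ for all $k$.
\item[1:] Make $A^0,B^0$ $X$-diagonal by elimination, applying each row operation to $A$ or $B$.
Keep the old pivots if $X$ has not changed.
If $|X| = n$, output $-\sum_k (\alpha_k + \beta_k)$ and stop.
\item[2-1:] If $G$ has an augmenting path, replace $X$ by the set $X'$ of Lemma~\ref{lem:augment}~(1) and go to step 1.
\item[2-2:] Otherwise define $I,J$ by (\ref{eqn:IJ}) in $G$, and let
\[
\kappa := \min \{ s_i(k,\ell) \mid i \in [m],\ k \in I,\ \ell \in J,\ a_{ki} b_{\ell i} \neq 0 \}.
\]
If $\kappa = \infty$, output $-\infty$ and stop. Otherwise add $\kappa {\bf 1}_I$ to $\alpha$,
subtract $\kappa {\bf 1}_{[n] \setminus J}$ from $\beta$, and go to step 1.
\end{description}
This is an instance of {\bf Deg-Det}. Indeed, if $K$ and $L$ are the accumulated row operations on $A$ and $B$,
take $P = (t^{\alpha})K$ and $Q = L^{\top}(t^{\beta})$.
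The eliminations commute with $(t^{\alpha})$ and $(t^{\beta})$, so step 1 multiplies $P$ on the left and $Q$ on the right
by matrices over $\KK$. By Lemma~\ref{lem:augment}~(2), the zero block $I \times J$ is a largest one, and $\kappa > 0$.

We will carry out step 2-2 in pieces. A {\em move} of finite length $\varepsilon$, where $0 < \varepsilon \leq \kappa$, is the update
\[
\alpha \leftarrow \alpha + \varepsilon {\bf 1}_I, \qquad \beta \leftarrow \beta - \varepsilon {\bf 1}_{[n] \setminus J}.
\]
It lowers $s_i(k,\ell)$ by $\varepsilon$ if both $k \in I$ and $\ell \in J$ hold,
leaves it unchanged if exactly one holds, and raises it if neither does.
So $\kappa$ is the largest length that preserves feasibility.
A {\em collision} of the move is a pair $(k,h)$ of rows of the same matrix such that
the potential of $k$ is lower than that of $h$ before the move and equal to it afterwards.
In $A$ this requires $k \in I$ and $h \notin I$. In $B$ it requires $k \in J$ and $h \notin J$.
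In both cases $h$ is a pivot row.

\begin{Lem}\label{lem:move}
Suppose that the potentials are feasible, $A^0,B^0$ are $X$-diagonal, and $G$ has no augmenting path. Perform a move of length $\varepsilon$.
\begin{itemize}
\item[{\rm (1)}] The $X$-diagonal form is restored, with the same pivots, by one operation for each collision $(k,h)$:
subtract from row $k$ the multiple of row $h$ that cancels its entry in column $\sigma^{-1}(h)$.
If $\varepsilon < \kappa$, all these multiples are zero.
\item[{\rm (2)}] Every arc with tail in $I$ survives the move and these operations.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $i \in X$ and $h = \sigma(i)$. As $h$ lies in exactly one of $I$ and $J$, the slack $s_i(h,h)$ stays zero.
So $i$ stays tight and $a_{hi}$ stays leading. Before the move, $a_{hi}$ was the only leading entry of $a_i$.
Hence the other leading entries are now exactly the nonzero $a_{ki}$ for which $(k,h)$ is a collision.
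All these extra entries of $A^0[X]$ lie in rows of $I$, while the rows used to cancel them lie outside $I$.
Each operation therefore cancels its own entry and alters no other entry of $A^0[X]$.
The same argument applies to $B$, with $J$ in place of $I$.
An extra entry gives an arc from $I$ to $J$, namely $k \to h$ for $A$ and $h \to k$ for $B$,
and there is no such arc if $\varepsilon < \kappa$.

(2). If $(k,h)$ is a collision, then $h$ had higher potential than $k$ before the move.
So row $h$, which is not itself modified, is zero in every column in which row $k$ had a leading entry.
Thus the operations change no entry that was leading before the move.
An arc $k \to \ell$ with label $i$ comes from two such entries, $a_{ki}$ and $b_{\ell i}$.
If $k \in I$, then $\ell \notin J$, so its slack is unchanged as well.
\end{proof}

By Lemmas~\ref{lem:augment}~(1) and \ref{lem:move}~(1), whenever step 1 is entered the potentials are feasible
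and $X$ is a common independent set of $A^0,B^0$. So the algorithm is well defined.
By Lemma~\ref{lem:move}~(2), all of $I$ is still reachable after a move and its row operations.
Since $J = F \cup ([n] \setminus I)$, we obtain the following alternative.
\begin{itemize}
\item[$(*)$] If $G$ now has an arc from $I$ to $J$, then there is an augmenting path or the reachable set has grown.
If not, there is no augmenting path and the sets (\ref{eqn:IJ}) are unchanged.
\end{itemize}
In particular, a move with $\varepsilon < \kappa$ leaves $A,B,I,J$ as they were and reduces $\kappa$ by $\varepsilon$.
Cutting step 2-2 into several moves thus has no effect on the course of the algorithm.

\begin{Lem}\label{lem:correct}
In step 1, $X$ has maximum weight among the common independent sets of $A,B$ of size $|X|$.
When the algorithm stops, no larger common independent set exists, and the output is $\deg_t \det M$.
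\end{Lem}
\begin{proof}
After the elimination, the pivot of each column in $X$ is its only leading entry.
So the pivot rows of $A[X]$, with rows and columns ordered by the potentials of the pivots, form a unitriangular matrix.
The same holds for $B[X]$, and $X$ is a common independent set.

We claim that, in each matrix, all free rows have the highest potential.
This is true at the start, and a move preserves it because $F \subseteq I \cap J$.
Consider an augmentation as in Lemma~\ref{lem:augment}.
The new column $a_{i_s}$ has a leading entry in row $k_{s-1}$, so its pivot row will have potential $\alpha_{k_{s-1}}$.
Hence the multiset of potentials of the pivot rows of $A$ just gains $\alpha_{k_0}$, and that of the free rows loses it.
Likewise the free rows of $B$ just lose $\beta_{k_p}$. This proves the claim.

Let $Y$ be a common independent set of size $|X|$.
Nonzero terms of maximal minors of $A[Y]$ and $B[Y]$ give injections $f,g: Y \to [n]$ with $a_{f(i) i} b_{g(i) i} \neq 0$.
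Feasibility, the claim, and the tightness of the columns in $X$ give, in this order,
\begin{equation}\label{eqn:weak}
c(Y) \leq - \sum_{i \in Y} (\alpha_{f(i)} + \beta_{g(i)}) \leq - \sum_{k \notin F} (\alpha_k + \beta_k) = c(X).
\end{equation}
If $|X| = n$, the output is therefore $c(X)$.
If $\kappa = \infty$, then for each $i$, $a_i$ vanishes on $I$ or $b_i$ vanishes on $J$.
Every common independent set then has size at most $(n-|I|) + (n-|J|) = |X| < n$.
In both cases the output is correct by Lemma~\ref{lem:degree}.
\end{proof}

\subsection{Analysis}
A {\em phase} is a maximal part of the run in which $X$ stays the same.

\begin{Lem}\label{lem:count}
A phase contains at most $n(n-1)$ collisions.
\end{Lem}
\begin{proof}
By Lemma~\ref{lem:move}~(2), $I$ only grows and $J$ only shrinks during a phase.
So after a collision $(k,h)$ in $A$ the row $k$ stays in $I$, and after a collision $(k,h)$ in $B$ the row $h$ stays outside $J$.
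In either case, the potential of $k$ minus that of $h$ never decreases again, and these two rows cannot collide a second time.
Each matrix has $n(n-1)/2$ pairs of rows.
\end{proof}

It remains to choose the moves, and to decide $(*)$, without scanning the matrices each time.
After a search that finds no augmenting path, list the rows of $A$ in order of nonincreasing potential,
with the rows of $I$ first among equals. Let $k_i$ be the first row of the list in which $a_i$ is nonzero.
List the rows of $B$ in the same way, using $J$, and define $\ell_i$ from $b_i$. All this takes $O(n(m+n))$ time. Put
\[
\delta := \min \{ s_i(k_i,\ell_i) \mid i \in [m],\ k_i \in I,\ \ell_i \in J \}.
\]
Let $\gamma$ be the smallest difference of potentials between a row $h$ and its immediate successor $k$,
where $h \notin I$, $k \in I$ in the first list, or $h \notin J$, $k \in J$ in the second.
Both numbers are computed in $O(m+n)$ time, and $\gamma > 0$ by the rule for ties.
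By the same rule, $k_i \in I$ if and only if $a_i$ has a leading entry in a row of $I$, and similarly for $\ell_i$ and $J$.
So $\delta = 0$ if and only if $G$ has an arc from $I$ to $J$.
In view of $(*)$, we repeat the following.
\begin{itemize}
\item If $\delta = 0$, make a new search.
\item If $\delta > 0$, make a move of length $\varepsilon := \min\{\gamma,\delta\}$, or output $-\infty$ if $\varepsilon = \infty$.
\end{itemize}
To justify the second rule we need $\varepsilon \leq \kappa$.
For lengths up to $\gamma$, the potentials stay nonincreasing along both lists,
so $s_i(k_i,\ell_i)$ stays the smallest slack of column $i$. For lengths up to $\delta$, this slack stays nonnegative.
Hence every length up to $\varepsilon$ preserves feasibility, as required.

After the move, the pairs of rows that are out of order are exactly the collisions.
Restore the order by insertion sort. It exchanges each colliding pair $(k,h)$ once, at a moment when $h$ immediately precedes $k$.
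At that moment, say in $A$, first perform the operation of Lemma~\ref{lem:move}~(1).
This changes no $k_i$, because it adds a multiple of a row to a later row.
Then exchange the two rows in the list, and set $k_i := k$ for every $i$ with $k_i = h$ and $a_{ki} \neq 0$.
In this way the matrices, the lists, and all $k_i,\ell_i$ are brought up to date
in $O(n)$ time per move plus $O(m)$ time per collision.
The matrices $A^0,B^0$ are formed, in $O(mn)$ time, only for a search or for the first elimination of a phase.

\begin{Thm}\label{thm:main}
{\bf Deg-Det-WMI}, implemented as above, runs in $O(mn^3)$ time.
It computes $\deg_t \det M$ and a maximum weight common independent set of every possible size.
\end{Thm}
\begin{proof}
Consider one phase. Its first elimination takes $O(mn^2)$ time.
By $(*)$, each search after the first enlarges $I$ or ends the phase, so there are $O(n)$ searches.
A move without a collision has $\varepsilon = \delta < \gamma$ and performs no row operation.
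It therefore ends with $\delta = 0$ and is followed by a search.
By Lemma~\ref{lem:count}, there are thus $O(n^2)$ moves and collisions, each of which costs $O(m+n)$.
Each search, with the construction of the lists, costs $O(n(m+n))$. So the phase takes $O(n^2(m+n))$ time.
There are at most $\min\{m,n\} + 1$ phases, and $(m+n)\min\{m,n\} \leq 2mn$.
This gives the time bound, and the rest is Lemma~\ref{lem:correct}.
\end{proof}

The heaviest of the sets $X$ produced is a maximum weight common independent set of unrestricted size.

\begin{Rem}\label{rem:test}
In \cite{FH}, step 2-2 also outputs $-\infty$ when $-\sum_k (\alpha_k + \beta_k) < n \min_i c_i$.
This output is correct by (\ref{eqn:upper}) and Lemma~\ref{lem:degree}.
The test costs $O(n)$ per step and can only end the run earlier, so our time bound holds with it too.
It should be omitted if sets of all sizes are wanted.
For $n = 3$, $A = (e_1\ e_1\ e_2)$, $B = (e_2\ e_1\ e_1)$, and $c = (2,3,2)$,
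it stops the run at $X = \{2\}$, just before the heavier set $\{1,3\}$ is found.
\end{Rem}

We end with a small instance in which a collision occurs.

\begin{Ex}
Let
\[
A = \begin{pmatrix} 1&1&0&0 \\ 0&1&0&1 \\ 0&0&1&0 \end{pmatrix}, \quad
B = \begin{pmatrix} 1&0&1&0 \\ 0&1&0&0 \\ 0&0&0&1 \end{pmatrix}, \quad c = (0,-1,-2,-3).
\]
Without any row operation, the algorithm reaches $X = \{1,2\}$, $\alpha = (0,1,2)$, $\beta = (0,0,0)$,
$I = \{1,3\}$, and $J = \{2,3\}$. The entry $a_{12}$ is not leading and has not been eliminated.
The list for $A$ is $3,2,1$, and we have $\gamma = 1$ and $\delta = \infty$.
A move of length $1$ produces the collision $(1,2)$ in $A$.
Subtracting row $2$ from row $1$ cancels $a_{12}$ and creates $a_{14} = -1$, and the exchange changes $k_4$ from $2$ to $1$.
Now $\gamma = \infty$ and $\delta = 2$.
The next move gives $\alpha = (3,1,5)$ and $\beta = (-3,0,0)$, and the search finds the path $3 \to 1 \to 3$ with labels $3,4$.
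The algorithm ends with $X = \{2,3,4\}$ and outputs its weight $-6$.
\end{Ex}

\end{document}
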